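# Trajectory folding upper bounds for random sparse deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of a trajectory passed through a random ReLU network can grow exponentially with the depth $d$. This paper asks how much of that growth is folding, as opposed to dilation. We compare the expected length of the image with its expected spread, the mean distance between two of its points. Suppose only that the law of the network is invariant under sign changes at each neuron. We prove that for a segment or an ellipse the ratio is $O(d\log d)$, and $O(d)$ in root mean square. The constants are absolute, whatever the widths, sparsity, weight scale and biases, and the bounds extend to curved trajectories. For a centred circle in a bias-free sparse-Gaussian, sparse-uniform or sparse-discrete network of width $k$, the ratio has exact order $\min\{d,\sqrt k\}$ for all $d$ and $k$.

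## 1 Introduction

One way to quantify what depth does for a neural network is to pass a curve through the network and measure its image. For Gaussian weights, Raghu et al. [13] gave a lower bound on the expected length that is exponential in the depth. Price and Tanner [12] extended it to sparse networks with Gaussian, uniform or discrete weights, using little more than the symmetry of these distributions. Their first figure shows a circle turning into a tangle.

Length alone does not detect tangling. Multiplying all weights by $c>0$, and rescaling the biases to match, dilates the image by $c^d$ without changing its shape. Hanin, Jeong and Rolnick [5] made this point, and showed that expected length does not grow at the standard initialisation scale. This leaves a question that rescaling cannot affect: *how long is the image compared with its own size?* For chosen weights the ratio can be exponential. Telgarsky's sawtooth network [14] has width two and folds a segment of order $2^d$ times.

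For random weights, two lines of work bear on the question. The first counts linear pieces. Under assumptions that include a density for the biases, Hanin and Rolnick [7] bound the expected number of pieces along a segment in proportion to the number of neurons. This bounds length over diameter by a quantity of order $kd$, which grows with the width.

The second concerns dense Gaussian weights. At infinite width and zero bias, the kernel of [3] contracts angles like $1/d$ [8], and there are versions for networks much wider than they are deep [2]. Matzberger and Prochno [10] recently found the optimal lower Lipschitz constant at infinite width, asymptotically $3\pi/(2d)$, together with finite-width counterparts. They also showed that for $\sqrt k\ll d\ll k$, fluctuations of the norms keep antipodal inputs further apart than the kernel predicts.

Our bounds are averages along a trajectory, so they do not control every pair of inputs as the Lipschitz bounds of [10] do. However, they need no Gaussianity, density or independence, and no relation between depth and width. To our knowledge, no width-independent bound was known in this generality.

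**Contributions:**

1. We prove that sign symmetry alone limits folding to order $d$ in root mean square, and to order $d\log d$ in expectation (Theorem 2).
2. We deduce a dimension-free reverse Poincaré inequality for Gaussian inputs (Corollary 2). It bounds an averaged form of the nonlinearity coefficient of Philipp and Carbonell [11] by $O(d)$.
3. For bias-free networks and centred ellipses, we prove a distribution-free bound of order $\sqrt k$ at every depth (Theorem 3). For the three families of [12], the resulting order $\min\{d,\sqrt k\}$ is attained by circles (Theorem 4).

### 1.1 Notation

A network of depth $d\ge1$ computes
$$h^{(n)}=W^{(n)}z^{(n)}+b^{(n)},\qquad z^{(n+1)}=\phi(h^{(n)}),\qquad 0\le n<d,$$
where $z^{(0)}=x$ and $\phi(u)=\max(u,0)$. Vector norms are Euclidean. Constants $c,C>0$ are absolute unless they carry a subscript, and may change between lines.

**Definition 1.** A random network, with any layer widths, is **symmetric** if the joint law of its parameters is unchanged by each of two operations: negating the incoming weights and the bias of any one neuron, and negating the outgoing weights of any one neuron.

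**Definition 2.** An **iid network** has layers of width $k$ and independent parameters. The biases have an even law, and the weights have a common even law with finite kurtosis $\mu=\mathbb Ew^4/(\mathbb Ew^2)^2$.

Every iid network is symmetric. If weights are retained with probability $\alpha$, then $\mu=3/\alpha$ for sparse-Gaussian networks and $\mu=9/(5\alpha)$ for sparse-uniform networks. Sparse-discrete networks also have finite $\mu$.

A trajectory is a $C^2$ curve $x(t)$, $t\in[0,1]$. Its image $z(t)=z^{(d)}(x(t))$ has length and **spread**
$$l(z)=\int_0^1\|z'(t)\|\,dt,\qquad r_p(z)=\Big(\int_0^1\!\!\int_0^1\|z(s)-z(t)\|^p\,ds\,dt\Big)^{1/p}.$$
The spread is at most the diameter, so our upper bounds also hold with the diameter in its place.

Let $D^{(n)}$ be diagonal matrices, independent of the parameters, whose diagonal entries are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Put
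$$A=D^{(d-1)}W^{(d-1)}\cdots D^{(0)}W^{(0)},\qquad N_p(v)=(\mathbb E\|Av\|^p)^{1/p}.$$
Whenever $p$-th moments are considered, we assume that the seminorm $N_p$ is finite.

**Definition 3.** A trajectory is **$\kappa$-curved** for the exponent $p$ if
$$\int_0^1N_p(x'')^p\,dt\le\kappa^p\int_0^1N_p(x')^p\,dt.$$

For every network, a segment $x_0+tv$ is $0$-curved. An ellipse $x_0+u\cos2\pi t+v\sin2\pi t$ is $2\pi$-curved, because $x''(t)=2\pi x'(t+\frac14)$. For an iid network, a constant-speed trajectory and $p=1$, one may take $\kappa$ to be $C_\mu$ times the total curvature (Lemma 5).

## 2 Expected Trajectory Folding Through Random Networks

Our starting point is the following lower bound.

**Theorem 1 (Price and Tanner [12]).** *Consider a network of width $k$ with independent, evenly distributed parameters. Each weight is drawn from $\mathcal P$ with probability $\alpha$ and is otherwise zero. Suppose that $\mathbb E|\langle u,w\rangle|\ge M\|u\|$ for all $u$ when $w$ has iid entries from $\mathcal P$. Then*
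$$\mathbb E\,l(z)\ge\big(\alpha M\sqrt k/2\big)^d\,l(x).$$

We show that the symmetry behind this bound forces the spread to grow at the same exponential rate as the length.

**Corollary 1 (Segments and ellipses).** *For every symmetric network and every segment or ellipse,*
$$\mathbb E\,l(z)\le Cd\log(2d)\;\mathbb E\,r_1(z),\qquad \mathbb E\,l(z)^2\le Cd^2\;\mathbb E\,r_2(z)^2 .$$

Averaging over ellipses gives a statement about inputs of any dimension.

**Corollary 2 (Reverse Poincaré inequality).** *Let $f$ be a symmetric network with Jacobian $J$. Let $X$ be an independent Gaussian input with any mean and positive definite covariance $\Sigma$. Then*
$$\mathbb E\operatorname{tr}\big(J(X)\Sigma J(X)^\top\big)\le Cd^2\;\mathbb E\operatorname{tr}\operatorname{Cov}_X f(X).$$

For a fixed network, the square root of the ratio of these two traces, the first averaged over $X$, is the nonlinearity coefficient studied empirically in [11].

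For iid networks that are no deeper than they are wide, the logarithm can be removed.

**Corollary 3 (iid networks).** *Consider an iid network with $d\le k$, and a constant-speed trajectory with $\int\|x''\|^2\le\kappa^2\int\|x'\|^2$. Then*
$$\mathbb E\,l(z)\le C_\mu(1+\kappa)\,d\;\mathbb E\,r_1(z).$$

All three corollaries come from one estimate: over short windows, chords are on average almost as long as arcs.

**Theorem 2 (Trajectory folding in symmetric networks).** *Let $p\in\{1,2\}$, let the network be symmetric, and let $x$ be $\kappa$-curved for the exponent $p$. Put $\Lambda=(1+\kappa)d$, $\omega_1(\delta)=\log(1/\delta)$ and $\omega_2(\delta)=1$. For $0<\delta\le\frac12$,*
$$\mathbb E\int_0^{1-\delta}\|z(t+\delta)-z(t)\|^p\,dt\ \ge\ \big(1-C\Lambda\delta\,\omega_p(\delta)\big)\,\delta^p\;\mathbb E\int_0^1\|z'\|^p\,dt.\tag{1}$$
*Consequently, for $p=1$ and $p=2$ respectively,*
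$$\mathbb E\,l(z)\le C\Lambda\log(2\Lambda)\,\mathbb E\,r_1(z),\qquad \mathbb E\,l(z)^2\le\mathbb E\int_0^1\|z'\|^2dt\le C\Lambda^2\,\mathbb E\,r_2(z)^2.\tag{2}$$

**Remark.** The magnitudes of the parameters may be chosen adversarially. Take any fixed network, trained or sawtooth, and replace each activation independently by a uniformly chosen one of the four functions $\pm\phi(\pm\,\cdot)$. Theorem 2 applies to the result. Also, (1) shows that an inscribed polygon with $O(\Lambda\log 2\Lambda)$ sides carries half the expected length, however many linear pieces the network has.

Without biases there is a second obstruction to folding, which depends only on the first layer.

**Theorem 3 (Width bound).** *Consider a symmetric network with zero biases, any depth, and $k$ neurons in its first layer. For every ellipse centred at the origin,*
$$\mathbb E\,l(z)\le C\sqrt k\;\mathbb E\,r_1(z).$$

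For circles in iid networks, the two obstructions together give the exact order.

**Theorem 4 (Exact order).** *For an iid network with zero biases, a circle centred at the origin, and all $d,k\ge1$,*
$$c_\mu\min\{d,\sqrt k\}\le\frac{\mathbb E\,l(z)}{\mathbb E\,r_1(z)}\le C_\mu\min\{d,\sqrt k\}.$$
*If $d\le\sqrt k$, then also $\mathbb E\,l(z)^2\ge c_\mu d^2\,\mathbb E\,r_2(z)^2$.*

Traversing the circle several times multiplies $\kappa$ and $l$ by the same factor and leaves the spread unchanged. So the second bound in (2) is sharp jointly in $\kappa\ge2\pi$ and $d$, and the first is sharp up to its logarithm.

## 3 Proof of Theorem 2

The proof has three stages. First we connect the network to an affine map by changing one layer at a time, as in Lindeberg's method. Next we bound the effect of each change on a chord, using only positions and velocities at a single time. Finally we evaluate that bound in the affine network. The supporting lemmas are in Appendix A.

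*Proof.* We may assume $(1+\kappa)\delta\le\frac16$, since otherwise (1) is trivial for large $C$.

**Stage 1.** Give each neuron $j$ two uniform signs $\xi_j,\varepsilon_j$, independent of each other and of everything else. A neuron with pre-activation $h_j$ can run in two modes, with outputs
$$\text{ReLU mode: }\ y_j=\varepsilon_j\mathbf 1\{\xi_jh_j>0\}\,h_j,\qquad\text{linear mode: }\ y_j=\eta_jh_j,\quad\eta_j=\varepsilon_j\mathbf 1\{\xi_j=1\}.$$
Let $F_n$ be the network with layers $0,\dots,n-1$ in ReLU mode and the rest in linear mode. Then $F_0$ is affine with linear part $A$.

In ReLU mode, $y_j=\varepsilon_j\xi_j\phi(\xi_jh_j)$, so the signs can be absorbed into the parameters. By symmetry, $F_d$ has the law of the given network, up to signs of the output coordinates. These signs do not affect distances, so we work with $F_d$.

Fix the parameters. There are finitely many choices of signs and modes, and every $h_j$ is Lipschitz in $t$. Hence, for almost every $t$, all these functions are differentiable, and $h_j(t)=0$ implies $h_j'(t)=0$. At such a time the following holds.

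> $(*)$ Given the earlier layers, the pairs $(y_j(t),y_j'(t))$ of a layer have the same joint law in the two modes.

Indeed, the pairs are conditionally independent. If $h_j(t)\ne0$, the ReLU indicator is a fair coin and is constant near $t$. If $h_j(t)=0$, the pair is zero in both modes. This is the sign-flipping argument of Hanin and Nica [6, Proposition 2], applied to values and derivatives together. For values alone it holds at every input.

By induction, $(h^{(n)}(t),(h^{(n)})'(t))$ has the same law in $F_n$ as in $F_0$. Likewise, for any exponent $p\ge1$,
$$\mathbb E\int_0^1\|z'\|^p\,dt=\int_0^1N_p(x')^p\,dt=:L^p.\tag{3}$$
The derivative of $N_p(x')$ is bounded in absolute value by $N_p(x'')$. Hölder's inequality therefore gives
$$\sup_tN_p(x'(t))^p\le(1+p\kappa)L^p.\tag{4}$$

For a window $I=[t,t+\delta]$, let $V_n$ be the chord vector and $Y_n$ the arc length of $F_n\circ x$ over $I$. Define
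$$\Psi_n=\|V_n\|^2\,Y_n^{p-2},\qquad e_n=\int_0^{1-\delta}\mathbb E\Psi_n\,dt,$$
with the convention $0/0=0$ throughout. Since $\|V_n\|\le Y_n$, the left side of (1) is at least $e_d$.

Taylor's formula, Minkowski's inequality and (4) give
$$\Big(\int_0^{1-\delta}\mathbb E\|V_0\|^pdt\Big)^{1/p}\ge\delta L\big(1-(1+p\kappa)\delta\big)^{1/p}-\tfrac12\delta^2\kappa L\ge\delta L\big(1-3(1+\kappa)\delta\big).$$
For $p=2$ we square this. For $p=1$ we use $\Psi_0\ge2\|V_0\|-Y_0$ and $\int\mathbb EY_0\,dt\le\delta L$. In both cases
$$e_0\ge\delta^pL^p\big(1-6(1+\kappa)\delta\big).$$
Thus (1) will follow from
$$e_n-e_{n+1}\le C(1+\kappa)\,\delta^{p+1}\omega_p(\delta)\,L^p.\tag{5}$$

**Stage 2.** The networks $F_n$ and $F_{n+1}$ differ only in layer $n$. Condition on the parameters and on all signs outside that layer. This fixes its pre-activations $h_j$. Both outputs equal a constant plus $\sum_ja_jy_j$, with the same fixed vectors $a_j$. Define
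$$g_j=a_jh_j',\qquad Z_j=\{s:|h_j(s)|<2\delta|h_j'(s)|\},\qquad q^2=\sum_j\|g_j\|^2\mathbf 1_{Z_j},\qquad T=\sum_j\eta_jg_j.$$
Here $T$ is the velocity of $F_n\circ x$.

Let $B$ be the set of neurons whose pre-activation has a zero in $I$. For $j\notin B$, the function $y_j$ restricted to $I$ has the same law in both modes. For $j\in B$, Lemma 2 gives
$$\int_I\|g_j\|^p\le2\int_I\|g_j\|^p\mathbf 1_{Z_j}.\tag{6}$$
This replaces a condition on the whole window by a condition at a single time.

*The case $p=2$.* The signs $\varepsilon_j$ make the neurons' contributions to the chord orthogonal in mean square. Those outside $B$ contribute equally in the two modes. By Cauchy–Schwarz and (6), the conditional mean of $\Psi_n-\Psi_{n+1}$ is at most
$$\frac12\sum_{j\in B}\Big\|\int_Ig_j\Big\|^2\le\delta\int_Iq^2 .$$
Averaging and integrating over the windows gives
$$e_n-e_{n+1}\le\delta^2\,\mathbb E\int_0^1q^2\,ds.\tag{7}$$

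*The case $p=1$.* Couple the neurons outside $B$ so that their outputs agree on $I$, and condition on them too. Write $\mathbb E'$ for the average over the signs in $B$.

The two networks have the same mean chord $\bar V$, because the neurons in $B$ contribute zero on average. They also have the same mean arc length $\bar Y$, by $(*)$. If $\bar Y=0$ there is nothing to estimate. Otherwise put $u=\bar V/\bar Y$, so that $\|u\|\le1$. Expanding the square shows that
$$\mathbb E'\Psi_i=\frac{\|\bar V\|^2}{\bar Y}+\mathbb E'\frac{\|V_i-Y_iu\|^2}{Y_i},\qquad i=n,\,n+1.\tag{8}$$
The last term is nonnegative, so we only need to bound it for $i=n$.

Put $\Gamma=\|V_n-\bar V\|+|Y_n-\bar Y|$. Then $\|V_n-Y_nu\|\le\min(\Gamma,2Y_n)$. Moreover, either $Y_n\ge\bar Y/2$ or $\Gamma\ge\bar Y/2$. Hence
$$\frac{\|V_n-Y_nu\|^2}{Y_n}\le\min\Big(2\Gamma,\frac{4\Gamma^2}{\bar Y}\Big).$$
Both $V_n$ and $Y_n$ are Lipschitz in $\eta_j$ with constant $\beta_j=\int_I\|g_j\|$. Put $\beta^2=\sum_{j\in B}\beta_j^2$. By the Efron–Stein inequality each has variance at most $\beta^2/2$, so $\mathbb E'\Gamma^2\le2\beta^2$. With $H(a,y)=a^2/(a+y)$, equation (8) yields
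$$\mathbb E'(\Psi_n-\Psi_{n+1})\le\min\big(3\beta,\,8\beta^2/\bar Y\big)\le11\,H(\beta,\bar Y).$$

By (6) and Minkowski's inequality, $\beta\le2\int_Iq$. Also $\bar Y=\int_I\mathbb E'\|T\|$. On $[0,\infty)^2$, the function $H$ is convex, homogeneous of degree one and increasing in its first argument, and $H(2a,y)\le4H(a,y)$. Jensen's inequality therefore gives
$$H(\beta,\bar Y)\le4\int_I\mathbb E'H(q,\|T\|).$$
Averaging and integrating over the windows, we obtain
$$e_n-e_{n+1}\le44\,\delta\;\mathbb E\int_0^1H(q,\|T\|)\,ds.\tag{9}$$

**Stage 3.** At time $s$, the integrands in (7) and (9) depend on the signs of the earlier layers only through $(h^{(n)}(s),(h^{(n)})'(s))$. By Stage 1 we may compute their expectations in $F_0$. There each $h_j$ is an affine function of $x$, and so is $C^2$.

Put
$$\sigma^2=\sum_j\|g_j\|^2,\qquad\rho^2=\sum_j\|g_j'\|^2,\qquad K=\sigma(0)+\int_0^1\rho\ \ge\ \sup_s\sigma(s).$$
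In $F_0$ we have $\sum_j\eta_jg_j=Ax'$ and $\sum_j\eta_jg_j'=Ax''$. Orthogonality and Lemma 1 give
$$\mathbb E\sigma^2=2N_2(x')^2,\quad\mathbb E\rho^2=2N_2(x'')^2,\quad\mathbb E\sigma\le CN_1(x'),\quad\mathbb E\rho\le CN_1(x'').\tag{10}$$

For $p=2$, Lemma 4 gives
$$\int_0^1q^2\le2\delta\big(\sigma(0)^2+\sigma(1)^2\big)+6\delta\int_0^1\sigma\rho.$$
By (4), (10) and Cauchy–Schwarz, the right side has expectation at most $C(1+\kappa)\delta L^2$. With (7), this proves (5).

For $p=1$, we must also allow for cancellation in $T$. For $\lambda>0$ define
$$m_\lambda^2=\sum_j\min(\|g_j\|,\lambda)^2,\qquad P_\lambda=\sum_j\min(\|g_j\|,\lambda)^2\,\mathbf 1_{Z_j}.$$
Then $P_\lambda=q^2$ whenever $\lambda\ge q$, and
$$H(q,\|T\|)\le\int_q^\infty q^2\,\mathbf 1\{\|T\|\le\lambda\}\,\frac{d\lambda}{\lambda^2}.$$
We may assume $K>0$. Average over the $\eta_j$ of layer $n$ and split the integral into three ranges.

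- The range $\lambda\le\delta K$ contributes at most $\delta K$.
- On $\delta K\le\lambda\le K$ we use $\mathbb P_\eta(\|T\|\le\lambda)\le C\lambda/m_\lambda$, which is Lemma 3.
- The range $\lambda\ge K$ contributes at most $q^2/K\le P_K/m_K$.

Thus
$$\mathbb E_\eta H(q,\|T\|)\le\delta K+C\int_{\delta K}^K\frac{P_\lambda}{m_\lambda}\,\frac{d\lambda}\lambda+\frac{P_K}{m_K}.$$
Lemma 4 gives $\int_0^1(P_\lambda/m_\lambda)\,ds\le12\delta K$ for every $\lambda$. Therefore
$$\int_0^1\mathbb E_\eta H(q,\|T\|)\,ds\le C\delta\log(1/\delta)\,K.$$
By (4) and (10), $\mathbb EK\le C(1+\kappa)L$. With (9), this proves (5), and hence (1).

Finally, the triangle inequality through $z(s)$, averaged over $s$, gives
$$\int_0^{1-\delta}\|z(t+\delta)-z(t)\|^p\,dt\le2^p\,r_p(z)^p.\tag{11}$$
Take $\delta=c/(\Lambda\log2\Lambda)$ for $p=1$ and $\delta=c/\Lambda$ for $p=2$. For small $c$ the bracket in (1) is at least $\frac12$, and (2) follows. $\square$

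Corollary 1 is the case $\kappa\le2\pi$.

For Corollary 2, apply (2) to $x(t)=\mathbb EX+U\cos2\pi t+U'\sin2\pi t$, where $U,U'$ are independent $\mathcal N(0,\Sigma)$ vectors, and average over them. For each $t$, the point $x(t)$ has the law of $X$, and $x'(t)/2\pi$ is an independent $\mathcal N(0,\Sigma)$ vector. So $\int\|z'\|^2$ has mean $4\pi^2\,\mathbb E\operatorname{tr}(J\Sigma J^\top)$. On the other side, $r_2(z)^2\le2\int\|z(t)-\mathbb E_Xf(X)\|^2dt$, which has mean $2\,\mathbb E\operatorname{tr}\operatorname{Cov}_Xf(X)$.

For Corollary 3, take $p=2$ and $\delta=c/\Lambda$, and write $V=z(t+\delta)-z(t)$. By Lemma 5 the trajectory is $\kappa$-curved, so (1) gives $\mathbb E\int\|V\|^2\ge\delta^2L^2/2$. Equation (3) with exponent four and Lemma 5 give $\mathbb E\int\|V\|^4\le C_\mu\delta^4L^4$. By Hölder's inequality,
$$\mathbb E\int\|V\|\ge c_\mu\delta L\ge c_\mu\delta\,\mathbb E\,l(z),$$
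and (11) concludes.

## 4 Dependence on Width, and Sharpness

The width bound comes from fluctuations in the norms of the images of $x$ and $-x$. This is the effect found for Gaussian weights and $d\ll k$ in [10, Theorem 8.3]. We extract it from the number of active neurons in the first layer, which makes the argument independent of the weight law and the depth.

*Proof of Theorem 3.* Fix an input $x$ and put $N=N_1(x)$. We claim that
$$\mathbb E\|z^{(d)}(x)-z^{(d)}(-x)\|\ge cN/\sqrt k.\tag{12}$$

Use the signs of Stage 1. Let $h_j$ be the first-layer pre-activations at $x$, and put $S=\{j:\xi_j\operatorname{sgn}h_j=1\}$, with $\operatorname{sgn}0=1$. This is a uniform subset of $\{1,\dots,k\}$, independent of the parameters and the other signs. Let $a_j$ be the columns of the map formed by the remaining layers in linear mode. For a fixed set $J$, define
$$\Phi(J)=\mathbb E\Big\|\sum_{j\in J}\varepsilon_jh_ja_j\Big\|.$$
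Then $\mathbb E\Phi(S)=N$. Since the biases vanish, $(*)$ shows that given $S$, the output norms at $x$ and $-x$ have means $\Phi(S)$ and $\Phi(S^c)$.

Let $f(i)$ be the average of $\Phi$ over sets of size $i$, and put
$$G=f(|S|)-f(k-|S|),\qquad U=2|S|-k.$$
By the reverse triangle inequality and Jensen's inequality, the left side of (12) is at least $\mathbb E|G|$.

The function $f$ is nondecreasing by Jensen's inequality, and $f(k)\le2N$ by the triangle inequality. Also $f(i)/i$ is nonincreasing, because a sum of $i$ terms is $1/(i-1)$ times the total of its subsums with one term omitted. Since $\max(|S|,k-|S|)\ge k/2$, these facts give
$$|G|\le4N|U|/k.\tag{13}$$

Next, let $\Pi(a)$ be the mean of $\Phi$ when each index is included independently with probability $a$. Differentiating the binomial weights gives $\Pi'(\frac12)=\mathbb E[GU]$.

To bound this derivative, first replace the vectors $h_ja_j$ by fixed real numbers $\gamma_j$, and put $\tau^2=\sum_j\gamma_j^2$. Then $\Pi(\frac12)\le\tau$. The formula $|y|=\frac2\pi\int_0^\infty(1-\cos\lambda y)\lambda^{-2}d\lambda$ gives
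$$\Pi'(\tfrac12)=\frac2\pi\int_0^\infty\sum_ju_j\prod_{i\ne j}\Big(1-\frac{u_i}2\Big)\frac{d\lambda}{\lambda^2},\qquad u_j=1-\cos\lambda\gamma_j.$$
The integrand is nonnegative. For $\lambda\le1/\tau$ we have $\lambda^2\tau^2/3\le\sum_ju_j\le\frac12$, so each product is at least $\frac34$. Hence $\Pi'(\frac12)\ge\tau/(2\pi)\ge\Pi(\frac12)/(2\pi)$.

This inequality passes to random vectors by averaging, since $\|v\|=\sqrt{\pi/2}\;\mathbb E|\langle\zeta,v\rangle|$ for a standard Gaussian vector $\zeta$. Thus $\mathbb E[GU]\ge N/(2\pi)$. Cauchy–Schwarz, (13) and $\mathbb E|U|^3\le Ck^{3/2}$ now give
$$\frac{N^2}{4\pi^2}\le\mathbb E|G|\cdot\mathbb E\big[|G|U^2\big]\le CN\sqrt k\;\mathbb E|G|,$$
which proves (12).

On a centred ellipse, $x(t+\frac12)=-x(t)$ and $x'(t)=2\pi x(t+\frac14)$. Integrate (12) over $t$. The left side is at most $2\,\mathbb Er_1(z)$, as in (11). By (3), the right side is $c\,\mathbb El(z)/(2\pi\sqrt k)$. $\square$

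*Proof of Theorem 4.* The upper bound follows from Corollary 3 if $d\le\sqrt k$, and from Theorem 3 otherwise.

For the lower bound, rescale so that the circle has radius one and $\mathbb Ew^2=2/k$. Let $n=\min\{d,\lfloor\sqrt k\rfloor\}$, and let $\tilde N$ be the seminorm $N_1$ of the last $d-n$ layers. By Lemma 5 there is $\nu>0$ with
$$c_\mu\nu\|v\|\le\tilde N(v)\le\nu\|v\|.$$
If $d=n$, take $\tilde N$ Euclidean and $\nu=1$.

The distance $\|z(s)-z(t)\|$ is at most the length of the image, under the last $d-n$ layers, of the segment from $z^{(n)}(s)$ to $z^{(n)}(t)$. By (3) and Lemma 6,
$$\mathbb E\|z(s)-z(t)\|\le\nu\,\mathbb E\|z^{(n)}(s)-z^{(n)}(t)\|\le C_\mu\nu/n.$$
Hence $\mathbb Er_1(z)\le C_\mu\nu/n$.

Let $A_n$ be the factor of $A$ from the first $n$ layers. Since $n\le k$, Lemma 5 and Hölder's inequality give $\mathbb E\|A_nv\|\ge c_\mu\|v\|$. Therefore
$$\mathbb El(z)=\int_0^1\mathbb E\tilde N(A_nx')\,dt\ge c_\mu\nu,$$
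and the ratio is at least $c_\mu n$.

If $d\le\sqrt k$, then $n=d$. In that case $\mathbb El(z)^2\ge c_\mu$, and Lemma 6 gives $\mathbb Er_2(z)^2\le C_\mu/d^2$. $\square$

## 5 Conclusion

In any symmetric ReLU network, the exponential growth of expected trajectory length is dilation, apart from a factor nearly linear in depth. For centred circles in the bias-free networks of Price and Tanner, that factor has order $\min\{d,\sqrt k\}$. At fixed sparsity, the weight distribution affects only the constants.

We have not determined whether the logarithm in (2) is needed in general, whether linear growth can be attained by a straight segment, or whether a depth-independent bound holds with biases. Our results compare moments, which in very deep or very sparse networks need not describe a typical realisation.

## A Supporting Lemmas

**Lemma 1.** *Let $X_j$ be independent symmetric random vectors with $\mathbb E\|X_j\|^4\le\gamma(\mathbb E\|X_j\|^2)^2$, where $\gamma\ge3$. Their sum $X$ satisfies the same inequality, and $\mathbb E\|X\|\ge(\mathbb E\|X\|^2/\gamma)^{1/2}$.*

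*Proof.* Expanding gives
$$\mathbb E\|X\|^4\le\sum_j\mathbb E\|X_j\|^4+3\sum_{i\ne j}\mathbb E\|X_i\|^2\,\mathbb E\|X_j\|^2,$$
which is the first claim. The second follows from $\mathbb E\|X\|^2\le(\mathbb E\|X\|)^{2/3}(\mathbb E\|X\|^4)^{1/3}$. $\square$

**Lemma 2.** *Let $h$ be Lipschitz on an interval $I$ of length $\delta$, with a zero in $I$. Put $Z=\{|h|<2\delta|h'|\}$. Then $\int_I|h'|^p\le2\int_{I\cap Z}|h'|^p$ for $p\ge1$.*

*Proof.* Since $h$ has a zero, $\sup_I|h|^p\le\delta^{p-1}\int_I|h'|^p$. Hence
$$\int_{I\setminus Z}|h'|^p\le\delta\,(2\delta)^{-p}\sup_I|h|^p\le2^{-p}\int_I|h'|^p.\qquad\square$$

The next lemma is a dimension-free inequality of Kolmogorov–Rogozin type; see [4, 9]. We prove the form we need.

**Lemma 3.** *Let $g_j$ be fixed vectors and let $\eta_j$ be as in Stage 1. With $m_\lambda^2=\sum_j\min(\|g_j\|,\lambda)^2>0$,*
$$\mathbb P\Big(\Big\|\sum_j\eta_jg_j\Big\|\le\lambda\Big)\le\frac{C\lambda}{m_\lambda}.$$

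*Proof.* Rescale to $\lambda=1$ and discard zero vectors. Put $T=\sum_j\eta_jg_j$ and $p_j=m_1^2/\min(\|g_j\|,1)^2$, so that $\sum_j1/p_j=1$. For a standard Gaussian vector $\zeta$, Hölder's inequality gives
$$e^{-1/2}\,\mathbb P(\|T\|\le1)\le\mathbb Ee^{-\|T\|^2/2}=\mathbb E\prod_j\cos^2\frac{\langle\zeta,g_j\rangle}2\le\prod_j\Big(\mathbb E\Big|\cos\frac{\langle\zeta,g_j\rangle}2\Big|^{2p_j}\Big)^{1/p_j}.$$
Write $a=\|g_j\|$. Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$, the integral of $|\cos(ay/2)|^{2p_j}$ over one period is at most $C/(a\sqrt{p_j})$. The maxima of the standard normal density on consecutive periods sum to at most $C(1+a)$. So each expectation in the last product is at most $C(1+a)/(a\sqrt{p_j})\le C/m_1$. $\square$

**Lemma 4.** *Let $h_j\in C^2[0,1]$ and let $a_j$ be fixed vectors. In the notation of Stages 2 and 3, for every $\lambda>0$,*
$$\int_0^1q^2\le2\delta\big(\sigma(0)^2+\sigma(1)^2\big)+6\delta\int_0^1\sigma\rho,\qquad\int_0^1\frac{P_\lambda}{m_\lambda}\le12\,\delta K.$$

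*Proof.* Allow $\lambda=\infty$, and put $v_j=\min(\|g_j\|,\lambda)$. Let $\psi$ be the nearest-point map from $\mathbb R$ onto $[-2\delta,2\delta]$. Define $\Theta_j=v_j^2\,\psi(h_j/h_j')$ where $h_j'\ne0$, and $\Theta_j=0$ elsewhere. Almost everywhere on $\{h_j'\ne0\}$,
$$\Theta_j'=2v_jv_j'\,\psi(h_j/h_j')+v_j^2\,\mathbf 1_{Z_j}\Big(1-\frac{h_jh_j''}{(h_j')^2}\Big).$$
We have $|v_j'|\le\|g_j'\|$ and $v_j\le\|a_j\||h_j'|$, while $|h_j/h_j'|<2\delta$ on $Z_j$. Therefore
$$\big|\Theta_j'-v_j^2\mathbf 1_{Z_j}\big|\le6\delta\,v_j\|g_j'\|.$$
The function $\Theta_j$ is continuous, vanishes on $\{h_j'=0\}$, and is locally Lipschitz with bounded derivative elsewhere. So it is Lipschitz, and the last inequality holds almost everywhere on $[0,1]$.

Put $\Theta=\sum_j\Theta_j$. Summing and using Cauchy–Schwarz gives
$$|\Theta|\le2\delta m_\lambda^2,\qquad P_\lambda\le\Theta'+6\delta\,m_\lambda\rho.$$
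Integrating with $\lambda=\infty$ proves the first claim.

For the second, note that $m_\lambda\le K$ and $|m_\lambda'|\le\rho$. Divide by $m_\lambda+\epsilon$ and integrate by parts:
$$\int_0^1\frac{P_\lambda}{m_\lambda+\epsilon}\le\Big[\frac{\Theta}{m_\lambda+\epsilon}\Big]_0^1+\int_0^1\frac{|\Theta|\,\rho}{(m_\lambda+\epsilon)^2}+6\delta\int_0^1\rho\le4\delta K+8\delta\int_0^1\rho.$$
Now let $\epsilon\downarrow0$. $\square$

**Lemma 5.** *For an iid network, put $\chi=k\,\mathbb Ew^2/2$. There is $\nu>0$ such that for all $v$,*
$$N_2(v)^2=\chi^d\|v\|^2,\qquad N_4(v)^4\le(1+C_\mu/k)^d\chi^{2d}\|v\|^4,\qquad c_\mu\nu\|v\|\le N_1(v)\le\nu\|v\|.$$

*Proof.* By Lemma 1, $\langle w_i,v\rangle$ has kurtosis at most $\max(\mu,3)$ for each row $w_i$. So for one layer, $\|DWv\|^2$ is a sum of $k$ iid terms, with total mean $\chi\|v\|^2$ and variance at most $C_\mu\chi^2\|v\|^4/k$. Iterating gives the first two claims.

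For the third, write $Av=\sum_i\langle w_i,v\rangle a_i$, where the $w_i$ are the rows of $W^{(0)}$ and the vectors $a_i$ are independent of them. Condition on the $a_i$, and apply Cauchy–Schwarz and Lemma 1. This gives the claim with $\nu=(\mathbb Ew^2)^{1/2}\,\mathbb E(\sum_i\|a_i\|^2)^{1/2}$. $\square$

The last lemma treats angles and norms separately, as is done for Gaussian weights in [10].

**Lemma 6.** *Consider an iid network with zero biases and $\mathbb Ew^2=2/k$. Let $u_n,v_n$ be the images of two unit vectors after $n$ layers. If $1\le n\le\sqrt k$, then $\mathbb E\|u_n-v_n\|^2\le C_\mu/n^2$.*

*Proof.* Constants in this proof depend on $\mu$. Since $\mathbb E\|u_n\|^2=\mathbb E\|v_n\|^2=1$, we have $\mathbb E\|u_n-v_n\|^2=2R_n+2G_n$, where
$$R_n=1-\mathbb E\big[\|u_n\|\|v_n\|\big],\qquad G_n=\mathbb E\big[\|u_n\|\|v_n\|-\langle u_n,v_n\rangle\big]=\tfrac12\mathbb E\big[\|u_n\|\|v_n\|\theta_n^2\big].$$
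Here $\theta_n$ is the distance between the two normalised vectors, taken as zero if either vanishes. Below, $u,v$ are unit vectors at distance $\theta>0$, and $u^+,v^+$ are their images under one layer.

*Norms.* Put $Q=\|u^+\|^2$ and $Q'=\|v^+\|^2$. Their difference is a sum of $k$ centred iid terms, the $i$-th bounded in absolute value by
$$|\langle w_i,u-v\rangle|\,\big(|\langle w_i,u\rangle|+|\langle w_i,v\rangle|\big).$$
Lemma 1 gives $\mathbb E(Q-Q')^2\le C\theta^2/k$. On $\{Q\ge\frac12\}$ we have $(\sqrt Q-\sqrt{Q'})^2\le2(Q-Q')^2$.

On $\{Q<\frac12\}$ we use instead $(\sqrt Q-\sqrt{Q'})^2\le\sum_i\langle w_i,u-v\rangle^2$. If $Q<\frac12$, then $Q$ with its $i$-th term omitted is also below $\frac12$. That event is independent of $w_i$, and has probability at most $C/k$ by Chebyshev's inequality. Altogether,
$$1-\mathbb E\sqrt{QQ'}=\tfrac12\mathbb E\big(\sqrt Q-\sqrt{Q'}\big)^2\le C\theta^2/k.$$
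By homogeneity,
$$R_{n+1}\le R_n+CG_n/k.\tag{14}$$

*Angles.* Let $w$ be a fresh row, and put $X=\sqrt{k/2}\,\langle w,u_n\rangle$ and $X'=\sqrt{k/2}\,\langle w,v_n\rangle$. Write $y_-=\max(-y,0)$. The symmetry of $w$ gives
$$\mathbb E\langle u_{n+1},v_{n+1}\rangle=\mathbb E\langle u_n,v_n\rangle+\mathbb E(XX')_-.$$
By conditional Cauchy–Schwarz, $\mathbb E[\|u_n\|\|v_n\|]$ is nonincreasing. So $G_{n+1}\le G_n-\mathbb E(XX')_-$, and in particular $G_n$ is nonincreasing.

Condition on $(u_{n-1},v_{n-1})=(u,v)$. Then $(X-X',X+X')$ is a sum of $k$ centred iid vectors, one for each intermediate neuron. Its coordinates are uncorrelated, with variances $\gamma^2=\mathbb E\|u^+-v^+\|^2$ and $4-\gamma^2$.

Symmetry and the identity $|\phi(a)-\phi(b)|+|\phi(-a)-\phi(-b)|=|a-b|$ give $\theta^2/2\le\gamma^2\le\theta^2$. Also $\gamma^2\le2$, since $\langle u^+,v^+\rangle\ge0$. With Lemma 1, these bounds show that both coordinates of each summand have kurtosis at most $C$.

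We use the Berry–Esseen theorem in the plane [1]. For $k$ centred iid vectors with identity covariance and third absolute moment $b$, the normalised sum and a standard Gaussian assign to each convex set probabilities that differ by at most $Cb/\sqrt k$. Hence the event
$$X-X'\ge\gamma,\qquad|X+X'|\le\tfrac\gamma4\sqrt{4-\gamma^2}$$
has probability at least $c\gamma-C/\sqrt k$. On this event $XX'\le-3\gamma^2/16$. The conditional mean of $(XX')_-$ is therefore at least $c\theta^3-C\theta^2/\sqrt k$.

Remove the normalisation by homogeneity and take expectations. Since $\mathbb E[\|u_n\|\|v_n\|]\le1$, Hölder's inequality gives $\mathbb E[\|u_n\|\|v_n\|\theta_n^3]\ge(2G_n)^{3/2}$. Thus, for $n\ge1$,
$$G_{n+1}\le G_{n-1}\Big(1-c_1\sqrt{G_{n-1}}+C_1/\sqrt k\Big).$$
As long as $\sqrt{G_{n-1}}\ge2C_1/(c_1\sqrt k)$, the quantity $G^{-1/2}$ increases by at least $c_1/4$ every two layers. Since $G_n$ is nonincreasing and $G_0\le2$, it follows that
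$$G_n\le C/(n+1)^2+C/k.$$
For $n\le\sqrt k$ this gives $G_n\le C/(n+1)^2$. Summing (14) from $R_0=0$ then gives $R_n\le C/k\le C/n^2$. $\square$
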